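\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\Mcal{\mathcal M}
\def\Lcal{\mathcal L}
\def\Fcal{\mathcal F}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}

\begin{document}
\title{Testable Features of Absolute Abundance\\ in Compositional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential abundance tests use compositional data to decide which components have changed in absolute abundance. This study determines exactly when such a decision is possible if the dependence between the total load and the composition is unrestricted. For any two distributions of compositions with finite logarithmic moments, we prove that absolute abundances with identical marginal distributions exist if and only if every scale-invariant sum of componentwise scores has the same mean under both. When the distributions are full-dimensional on each zero pattern, these sums reduce to prevalences and to log-contrasts that balance on every pattern. Changes in dispersion and skewness are then unidentified, and so is the fold change of a component with generic zeros. Under a density condition, we obtain a corresponding characterization for a continuous outcome and a known, jointly unchanged reference set. At finite sequencing depth, no valid test of equal marginals has power above its level. Finally, we bound the number of false discoveries in terms of the variance of the log-load, with a constant that is asymptotically exact for independent components with many small fold changes.
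\end{abstract}

\newpage
\section{Introduction}
\label{sc:intro}

Sequencing experiments record the proportions of taxa, transcripts or cell types in a sample, whereas the scientific question usually concerns their absolute amounts. The missing factor is the total load, which varies between individuals and is associated with the composition \citep{vandeputte2017}. Differential abundance methods commonly deal with this by assuming that some reference components, or most components, are unchanged \citep{mandal2015,morton2019,lin2020,zhou2022,brill2022}.

The robust differential abundance (RDB) test of \citet{wang2023} carries out this approach in the presence of many zeros. It compares mean proportions with those of an unknown reference set containing more than half of the components. Its hypothesis is described there as roughly equivalent to a hypothesis on absolute abundance, provided that the mean absolute abundances of the reference components are unchanged. The same work asks whether the framework can test dispersion and skewness, and whether it can test nonlinear association with a continuous outcome.

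Behind these questions lies a more basic one: \emph{which changes in the distribution of a component's absolute abundance can any method detect from compositions?} Two features are plainly accessible. The prevalence of a component does not depend on the load, and the load cancels from a log-ratio of two components that are always present. However, the joint distribution of a composition contains much more than these finitely many numbers, and a method might use the rest.

This study gives a complete answer when the dependence between load and composition is unrestricted. Theorem~\ref{thm:main} assumes only finite logarithmic moments. It shows that the data can contradict equality of marginal distributions only through the mean of a sum of componentwise scores that is unaffected by rescaling the sample. If all such means agree, we construct absolute abundances that reproduce both distributions of compositions and have exactly the same marginals. More generally, any marginals consistent with these means can be realized, up to one random factor whose distribution is common to all components and populations.

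For distributions that are full-dimensional on each zero pattern, we list all such scores. They are the prevalences and the log-contrasts whose coefficients sum to zero on every pattern. This has three consequences. First, differences in dispersion and skewness of absolute abundance are unidentified. Second, a component with generic zeros enters no such contrast, so only its prevalence is testable. Third, if more than half of the components have generic zeros and unchanged prevalence, the assumption that a majority is unchanged permits no discovery beyond changes in prevalence.

We then consider three extensions. Theorem~\ref{thm:outcome}, under a density condition, allows an arbitrary outcome and a known reference set whose joint distribution is unchanged. It identifies exactly which nonlinear associations with absolute abundance are testable. Theorem~\ref{thm:counts} shows that at finite sequencing depth even the two accessible features are lost. These constructions may use a highly variable load. Theorem~\ref{thm:load} therefore studies a load of bounded log-variance and gives a bound on the number of false discoveries, together with matching constructions for independent components.

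\section{Model and Hypotheses on Absolute Abundance}
\label{sc:model}

\subsection{Model and Notation}

Let $A=(A_1,\ldots,A_d)$ be a nonzero vector of non-negative absolute abundances. Write $A^\ast=\sum_iA_i$ for the load and $P=A/A^\ast$ for the composition. Put
$$
Z_i=I(P_i>0),\qquad U_i=Z_i\log P_i,
$$
where an expression multiplied by $Z_i$ is zero if $Z_i=0$. The prevalence of component $i$ is $p_i=\EE Z_i$. Components that are never present in any population are discarded. The distribution of $P$ in population $k$ is $\mu_k$, and $\EE_k$ denotes expectation in that population. Except in Section~\ref{sc:counts}, we regard $\mu_k$ as known, which corresponds to infinite sample size and infinite sequencing depth.

We assume throughout that all moments of $U$ are finite. A \emph{lift} of $\mu_k$ is a distribution of $A$ under which $P\sim\mu_k$ and all moments of $\log A^\ast$ are finite. Some integrability is needed, since otherwise the mean of a sum need not be determined by the marginals of its terms \citep{simons1977}. The lifts are the explanations of the data in terms of absolute abundance. We describe the $i$th marginal of a lift by the measure
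$$
M_i(B)=\PP(A_i>0,\ \log A_i\in B),\qquad B\subset\RR,
$$
which has mass $p_i$. Multiplying $A_i$ by an independent factor whose logarithm has density $g$ turns $M_i$ into the convolution $g*M_i$.

\subsection{Reference-based Hypothesis and Absolute Abundance}

The hypothesis that component $i$ is non-differential is
\begin{equation}
\label{eq:null}
H_{i,0}:\ A_i\text{ has the same distribution in the two populations}.
\end{equation}
It implies equality of every marginal feature, including the mean, geometric mean, quantiles, dispersion and skewness. If the data cannot contradict \eqref{eq:null}, they cannot establish a change in any of these features.

We call $I\subset[d]=\{1,\ldots,d\}$ \emph{compatible} if $\mu_1$ and $\mu_2$ have lifts that satisfy $H_{i,0}$ for all $i\in I$. Our aim is to find all compatible sets. The following example shows the effect of zeros.

\begin{example}
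\label{ex:zero}
In the first population, let $A$ be $(2,2,4)$ or $(1,1,0)$ with equal probability. In the second, let it be $(1,1,4)$ or $(2,2,0)$ with equal probability. The joint distribution of $(A_1,A_2)$ is unchanged, and so is the distribution of $A_3$. Nevertheless, the mean proportions move from $(3/8,3/8,1/4)$ to $(1/3,1/3,1/3)$, so the RDB test with infinite sample size reports the third component. The same compositions arise if the second population is obtained from the first by doubling $A_3$.
\end{example}

This does not conflict with the guarantees of \citet{wang2023}, which concern mean proportions. It shows that their interpretation in terms of absolute abundance needs more than an unchanged reference set. On the other hand, compositions sometimes do reveal a change in dispersion.

\begin{example}
\label{ex:curve}
Suppose that $\log A=(S-\xi,S,S+\xi)$, where $\xi$ has mean zero. Then $\xi$ is a function of $P$, and every lift satisfies
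$$
\Var(\log A_1)-2\Var(\log A_2)+\Var(\log A_3)=2\Var(\xi).
$$
If $\Var(\xi)$ differs between the populations, then $\{1,2,3\}$ is not compatible, although all prevalences and mean log-ratios agree.
\end{example}

\subsection{Existing Results on Identification}

Log-contrasts have been the basic tool of compositional analysis since \citet{aitchison1982}. That mean log-abundances are determined only up to a common shift underlies \citet{morton2019}, \citet{lin2020} and \citet{zhou2022}. \citet{nixon2022} treat the missing load as a problem of partial identification, and \citet{clausen2024} identify fold changes up to a common shift in a mean model that allows zeros. It is also known that the covariance matrix of $\log A$ is not identified without further structure \citep{cao2019}. For treatment effects on a scalar outcome, \citet{chen2024} show that zeros create a conflict between identification and invariance to units. Recent work on zeros in compositions includes \citet{tang2026} and the prevalence analysis of \citet{pelto2026}. These studies concern particular parameters or models. To our knowledge, none characterizes all observable implications of \eqref{eq:null}.

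The closest mathematical result is that a centered random variable can be represented as the difference of two identically distributed ones \citep{kwapien1984,maccheroni2025}. In our notation, this is the case $d=2$ without zeros, with $\mu_1$ concentrated at $(1/2,1/2)$. The classical duality theorems for prescribed marginals \citep{strassen1965,kellerer1984} do not settle our problem, because the common marginals are unknown and the set of lifts is not tight.

\section{Testable Features of Absolute Abundance}
\label{sc:main}

\subsection{General Distributions}

An \emph{additive score} is a function
$$
\Psi(A)=\sum_{i=1}^d I(A_i>0)\,f_i(\log A_i),
$$
where the $f_i$ are continuous and have at most polynomial growth. It is \emph{supported on} $I$ if $f_i=0$ for $i\notin I$. It is \emph{invariant under} $\mu$ if, for $\mu$-almost every $P$, we have $\Psi(tP)=\Psi(P)$ for all $t>0$. The mean of an invariant score can be computed either from the marginals of $A$ or from the distribution of $P$. Each such score therefore gives a constraint on the marginals. The main result is that there are no further obstructions to \eqref{eq:null}.

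\begin{theorem}
\label{thm:main}
Consider arbitrary distributions of compositions with finite logarithmic moments.
\begin{enumerate}[label=(\alph*)]
\item A set $I$ is compatible with $\mu_1,\mu_2$ if and only if $\EE_1\Psi(P)=\EE_2\Psi(P)$ for every additive score $\Psi$ that is supported on $I$ and invariant under both distributions.
\item For $k=1,\ldots,K$, let $M_{k,1},\ldots,M_{k,d}$ be finite measures on $\RR$ with all moments finite. Suppose that
\begin{equation}
\label{eq:identity}
\sum_{i=1}^d\int f_i\,dM_{k,i}=\EE_k\Psi(P)
\end{equation}
for every $k$ and every additive score invariant under $\mu_k$. Then there are a probability density $g$ with all moments finite and lifts of $\mu_1,\ldots,\mu_K$ whose marginals are exactly $g*M_{k,i}$.
\end{enumerate}
In both parts, for any $\epsilon>0$, the lifts can be chosen so that the conditional density of $\log A^\ast$ given $P$ lies between $(1-\epsilon)g$ and $(1+\epsilon)g$, with the same density $g$ in all populations.
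\end{theorem}

The theorem allows discrete distributions, disjoint supports and arbitrary dependence between components. Its last statement shows that approximate independence of load and composition does not restore identification. The load constructed here may have an infinite mean. Section~\ref{sc:outcome} gives a construction with bounded abundances under a density condition.

To prove the theorem, we perturb the conditional distribution of the log-load. The desired marginals then become a system of convolution equations. We solve it by Cramer's rule, using a minor whose Fourier transform vanishes to the lowest possible order at the origin. The invariant scores supply the conditions for solvability, and a final convolution makes the solution non-negative.

\subsection{The Role of Zeros}

For nonempty $F\subset[d]$, the \emph{face} $F$ is the set of compositions whose positive entries are exactly those in $F$. We call $\mu$ \emph{regular} if, on every face of positive probability, the restriction of $\mu$ has a support with nonempty relative interior. Nondegenerate Dirichlet and logistic-normal distributions, their zero-inflated versions, and finite mixtures of these are regular. Define
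$$
\Lcal(\mu)=\Big\{a\in\RR^d:\ \sum_ia_iZ_i=0\quad\mu\text{-almost surely}\Big\}.
$$

\begin{proposition}
\label{prop:scores}
If $\mu$ is regular and all prevalences are positive, the invariant additive scores are exactly those with $f_i(x)=a_ix+b_i$, where $a\in\Lcal(\mu)$ and $b\in\RR^d$.
\end{proposition}

Write $\bar\mu=(\mu_1+\mu_2)/2$ and $\Delta_i=\EE_2U_i-\EE_1U_i$.

\begin{corollary}
\label{cor:regular}
If $\bar\mu$ is regular, then $I$ is compatible if and only if every component of $I$ has the same prevalence in both populations and $\sum_ia_i\Delta_i=0$ for every $a\in\Lcal(\bar\mu)$ supported on $I$.
\end{corollary}

Example~\ref{ex:curve} shows that regularity cannot be dropped from this corollary.

Call a component \emph{core} if it is almost surely present, and \emph{intermittent} otherwise. We say that $\mu$ has \emph{generic zeros} if the constant $1$ and the indicators $Z_i$ of the intermittent components are linearly independent. In that case, $\Lcal(\mu)$ consists of the contrasts among core components.

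Suppose that each $\mu_k$ is regular with generic zeros and positive prevalences. In Theorem~\ref{thm:main}(b), we may then prescribe the conditional distribution of $\log A_i$ given $A_i>0$ freely in each population. The only restriction is that the means of the core components equal $\EE_kU_i$ up to a constant depending on $k$. Convolution with a common $g$ preserves differences of cumulants. Hence the between-population differences in the variance and third cumulant of positive log-abundance can take any real values. For an intermittent component, the difference in the mean is also arbitrary. Read as a question about absolute abundance, the question of \citet{wang2023} on dispersion and skewness therefore has a negative answer for these distributions.

\subsection{Unknown Reference Set}

Suppose now that \eqref{eq:null} is known to hold for more than $d/2$ components. We call component $i$ \emph{discoverable} if it belongs to no compatible set of size greater than $d/2$. These are the components that are differential in every explanation allowed by the assumption.

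\begin{corollary}
\label{cor:majority}
Let $\bar\mu$ be regular with generic zeros, and suppose that a compatible set of size greater than $d/2$ exists. Let $n_0$ be the number of intermittent components with unchanged prevalence. An intermittent component is discoverable if and only if its prevalence changes. A core component $i$ is discoverable if and only if
$$
n_0+|\{i'\text{ core}:\ \Delta_{i'}=\Delta_i\}|\le d/2 .
$$
\end{corollary}

Without zeros, this is the familiar majority rule for mean log-ratios, and it shows that no other statistic can discover more. With zeros, each intermittent component of unchanged prevalence can join every candidate reference set. If $n_0>d/2$, no core component is discoverable, however large its apparent change.

\section{Extensions of the Identification Results}
\label{sc:ext}

\subsection{Known Reference Set and Continuous Outcome}
\label{sc:outcome}

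Let $y$ range over an arbitrary set of outcome values, and let $\mu_y$ be the distribution of $P$ at $y$. Lebesgue measure on a face consisting of one point means the unit mass.

\begin{assumption}
\label{as:density}
Every moment of $|U_i|$ is bounded uniformly in $y$. There is a collection $\Fcal$ of faces that carries every $\mu_y$. On each compact subset of each face in $\Fcal$, all the $\mu_y$ dominate a common positive multiple of Lebesgue measure.
\end{assumption}

Let $J$ be a known reference set that meets every $F\in\Fcal$. Write $P(J)=\sum_{i\in J}P_i$ and $V=P/P(J)$. Let $\Lcal_J$ be the set of $a\in\RR^{J^c}$ for which $\sum_{i\in F\setminus J}a_i$ depends on $F\in\Fcal$ only through $F\cap J$. We also allow $J=\emptyset$. In that case, we set $V=P$, and $\Lcal_\emptyset$ is the set of $a$ with $\sum_{i\in F}a_i=0$ for all $F\in\Fcal$.

\begin{theorem}
\label{thm:outcome}
Suppose that Assumption~\ref{as:density} holds, and let $\theta_i(y)$, $i\notin J$, be bounded functions. The following are equivalent.
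\begin{enumerate}[label=(\alph*)]
\item There are lifts of the $\mu_y$ under which the joint distribution of $A_J$, and the distribution of $e^{-\theta_i(y)}A_i$ for each $i\notin J$, do not depend on $y$.
\item The distribution of $V_J$, the prevalences $p_i$, and the numbers
$$
\sum_{i\notin J}a_i\{\EE_y(Z_i\log V_i)-p_i\theta_i(y)\},\qquad a\in\Lcal_J,
$$
do not depend on $y$.
\end{enumerate}
If $J=\emptyset$, the lifts can be chosen with $A^\ast$ bounded uniformly in $y$. If $J\ne\emptyset$ and $\sup_y\EE_yP(J)^{-q}<\infty$, they can be chosen with $\EE_y(A^\ast)^{q'}<\infty$ for all $0<q'<q$.
\end{theorem}

Taking $\theta=0$ answers the question of nonlinear association for absolute abundance. Outside the reference set, an association is observable exactly through the regression functions of the presence indicators and of the log-contrasts in $\Lcal_J$. Moreover, if two patterns in $\Fcal$ differ only in a component $i\notin J$, then $a_i=0$ for all $a\in\Lcal_J$. Condition (b) then places no restriction on the response curve $\theta_i(y)$, even though the reference set is known and jointly unchanged.

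\subsection{Finite Sequencing Depth}
\label{sc:counts}

We return to the sampling model of \citet{wang2023}. Each of finitely many independent samples yields counts that are multinomial given $P$. The depths are fixed and at most $N$.

\begin{theorem}
\label{thm:counts}
If the supports of $\mu_1$ and $\mu_2$ have nonempty interior in the simplex, there are bounded absolute abundances that satisfy \eqref{eq:null} for every $i$ and generate exactly the same distributions of counts. Consequently, a test that has level $\alpha$ over all bounded models satisfying \eqref{eq:null} for every $i$ has power at most $\alpha$ against every pair $\mu_1,\mu_2$.
\end{theorem}

The second statement is of the type proved by \citet{bahadur1956}. The first is stronger in that the two models remain indistinguishable with infinitely many samples. Since the abundances are bounded, the theorem also covers the hypothesis of equal mean absolute abundances.

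\subsection{False Discoveries under Limited Load Variation}
\label{sc:load}

External measurements may limit the variability of the load. Fix $J$ with $P(J)>0$ almost surely, and let $V=P/P(J)$ and $S=\log\sum_{i\in J}A_i$. The apparent log fold change of component $i$ is
$$
\theta_i=\EE_2(\log V_i\mid Z_i=1)-\EE_1(\log V_i\mid Z_i=1).
$$

For the lower bounds, we use the following \emph{independent model}. In the first population, $V_J$ and the variables $V_i$, $i\notin J$, are mutually independent. The second population is obtained by multiplying each $V_i$, $i\notin J$, by $e^{\theta_i}$. We say that these changes can be \emph{hidden at level} $\tau$ if there are lifts such that $A_J$ has the same joint distribution in both populations, \eqref{eq:null} holds for every $i$, and $\Var(S)\le\tau^2$.

\begin{theorem}
\label{thm:load}
\begin{enumerate}[label=(\alph*)]
\item Consider any lifts with $\Var_k(S)\le\tau^2$ for $k=1,2$, and put $b=\EE_1S-\EE_2S$. Let $I$ be a set of components that satisfy \eqref{eq:null} and $0<p_i<1$. If the correlation matrix of $(Z_i)_{i\in I}$ has largest eigenvalue at most $\lambda$ in both populations, then
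\begin{equation}
\label{eq:budget}
\sum_{i\in I}\frac{p_i}{1-p_i}(\theta_i-b)^2\le4\lambda\tau^2 .
\end{equation}
\item In the independent model, suppose that $p_i\le1/2$ whenever $\theta_i\ne0$. If $\sum_ip_i\theta_i^2\le2\tau^2$, the changes can be hidden at level $\tau$.
\item Fix $\tau,c>0$ and consider a sequence of independent models with $c\le p_i\le1-c$ whenever $\theta_i\ne0$. If
$$
\max_i|\theta_i|\to0\qquad\text{and}\qquad\limsup\sum_{i:\theta_i\ne0}\frac{p_i}{1-p_i}\theta_i^2<4\tau^2,
$$
then the changes can be hidden at level $\tau$ in all but finitely many of these models.
\end{enumerate}
\end{theorem}

With a jointly unchanged reference set, $b=0$. Among intermittent components with prevalence at least $p$ and $|\theta_i|\ge\delta$, part (a) then allows at most $4\lambda\tau^2(1-p)/(p\delta^2)$ non-differential ones. Thus a long list of discoveries can be mostly correct even when no single member is certain. Part (c) shows that the constant $4$ is exact for independent components. Part (b) attains it in finite dimension when $p_i=1/2$, and is within a factor of two when $p_i\le 1/2$.

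For illustration, take $p_i=0.175$, the fraction of nonzero entries in the gut microbiome table analyzed by \citet{wang2023}, and take $\tau=1$. In the independent model, $23$ simultaneous twofold changes can be hidden, whereas $40$ cannot.

\section{Concluding Remarks}
\label{sc:conclude}

The results concern hypotheses on the marginal distributions of absolute abundance. They do not affect tests of relative quantities, such as the mean proportions of \citet{wang2023}, the dispersion of proportions in \citet{martin2020}, or the subcompositions of \citet{brill2022}. For regular distributions, reading such a discovery as an absolute change requires, outside the features in Corollary~\ref{cor:regular}, an assumption on the load or on the dependence between components. Theorem~\ref{thm:load} treats one such assumption, and independence of the absolute abundances is another \citep{kotlarski1967}. We have not determined the smallest load variation needed to hide a general change in shape, or the exact threshold for dependent components. It would also be of interest to extend Theorem~\ref{thm:main} to the joint distributions of pairs of components.

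\appendix
\section{Appendix}

The proofs of the main results come first, followed by two technical lemmas. Let $\Mcal$ be the set of finite signed measures $h$ on $\RR$ with $\int|x|^j\,d|h|<\infty$ for all $j$. It is a commutative ring under convolution, with unit $\delta_0$. We identify a density with its measure.

\subsection{Proof of Theorem~\ref{thm:main}}

For the necessity in (a), an invariant score satisfies $\EE_k\Psi(P)=\EE_k\Psi(A)$ under any lift. If $\Psi$ is supported on $I$, the right side depends only on the marginals in $I$.

For the sufficiency, draw $k$ uniformly from $\{1,2\}$ and then $P\sim\mu_k$. Apply Lemma~\ref{lm:solve} to the coordinates $i\in I$, with $c_i=(-1)^kZ_i$ and $\nu=-m(1)$. A vector $f$ is invariant in the sense of that lemma exactly when its score $\Psi$ is invariant under both distributions. For such an $f$,
$$
\sum_{i\in I}\int f_i\,d\nu_i=\tfrac12\{\EE_1\Psi(P)-\EE_2\Psi(P)\}=0 .
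$$
The lemma gives $S$ with $\EE\{c_iI(S+U_i\in B)\}=0$ for all Borel sets $B$ and all $i\in I$. Hence $A=e^SP$, conditionally on $k$, gives the required lifts.

For (b), draw $k$ uniformly from $\{1,\ldots,K\}$ and then $P\sim\mu_k$. Use $Kd$ coordinates $(k',i)$, with
$$
c_{k',i}=I(k=k')Z_i,\qquad U_{k',i}=U_i,\qquad\nu_{k',i}=M_{k',i}/K-m_{k',i}(1).
$$
A vector $(f_{k',i})$ is invariant exactly when, for each $k'$, its $k'$th block defines a score invariant under $\mu_{k'}$. Thus \eqref{eq:identity} verifies the hypothesis of Lemma~\ref{lm:solve}, and $A=e^SP$ has marginals $g*M_{k,i}$ conditionally on $k$. In both parts, the lemma gives the stated bounds on the conditional density of $S$. These also show that $S$ has all moments finite. \qed

\subsection{Proofs of Proposition~\ref{prop:scores} and the Corollaries}

The listed scores are clearly invariant. Conversely, let $\Psi$ be invariant and let $F$ be a face of positive probability. By regularity and continuity, there is a nonempty open set $O\subset\RR^F$, unchanged by translations along $(1,\ldots,1)$, such that
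$$
\sum_{i\in F}\{f_i(x_i+s)-f_i(x_i)\}=0,\qquad x\in O,\ s\in\RR .
$$
Varying $x_i$ alone shows that $f_i(\cdot+s)-f_i(\cdot)$ is constant near $x_i$. The $i$th projection of $O$ is all of $\RR$, so this difference is constant on $\RR$. Hence $f_i-f_i(0)$ is continuous and additive, and $f_i(x)=a_ix+b_i$. The display now gives $\sum_{i\in F}a_i=0$. Every component belongs to such a face, which proves the proposition.

Corollary~\ref{cor:regular} follows by applying the proposition to $\bar\mu$ in Theorem~\ref{thm:main}(a). With generic zeros, it says that $I$ is compatible exactly when its intermittent members have unchanged prevalence and its core members share one value of $\Delta_i$. All $n_0$ intermittent components of unchanged prevalence can therefore be added to any compatible set. The largest compatible set containing a core component $i$ consists of these and of the core components $i'$ with $\Delta_{i'}=\Delta_i$. This proves Corollary~\ref{cor:majority}. \qed

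\subsection{Proof of Theorem~\ref{thm:outcome}}

Multiplying component $i\notin J$ by $e^{-\theta_i(y)}$ reduces the statement to $\theta=0$. Indeed, the induced maps belong to a compact family of diffeomorphisms of each face, so Assumption~\ref{as:density} is preserved. They change $P(J)$ and $A^\ast$ by bounded factors. In this proof, we write $U_i=Z_i\log V_i$ and use coordinates $(P,S)$ defined by $A=e^SV$. The moments of these $U_i$ are also bounded uniformly in $y$.

Suppose that (a) holds. The distribution of $V_J$ and the prevalences are then free of $y$. For $a\in\Lcal_J$, we have $\sum_{i\notin J}a_iZ_i=h(Z_J)$ for some function $h$, with $h=0$ if $J=\emptyset$. Therefore
$$
\sum_{i\notin J}a_iU_i=\sum_{i\notin J}a_iZ_i\log A_i-h(Z_J)S .
$$
The last term is a function of $A_J$, so the mean is free of $y$. This proves (b).

Now suppose that (b) holds. We first construct signed lifts and then make them non-negative.

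\emph{Step 1: the discrepancies.} Let $m_i^y(B)=\PP_y(Z_i=1,U_i\in B)$. Fix $y_0$, and put $\nu_i^y=m_i^{y_0}-m_i^y$ for $i\notin J$. This measure has mass zero. The function $T_i^y(x)=\nu_i^y((x,\infty))$ has distributional derivative $-\nu_i^y$ and integral $b_i^y=\int x\,d\nu_i^y$. Moreover, $|T_i^y|\le w$, where
$$
w(x)=\sup_{y,i}m_i^y((x,\infty))\quad(x\ge0),\qquad w(x)=\sup_{y,i}m_i^y((-\infty,x])\quad(x<0).
$$
The function $w$ decays faster than any power of $|x|$.

Consider arrays $(t_F)_{F\in\Fcal}$ such that
\begin{equation}
\label{eq:class}
\sum_{F:\,F\cap J=J'}t_F=0\qquad\text{for every nonempty }J'\subset J .
\end{equation}
The vectors $(\sum_{F\ni i}t_F)_{i\notin J}$ obtained from these arrays form a subspace whose orthogonal complement is $\Lcal_J$. By (b), $b^y$ is orthogonal to $\Lcal_J$. We can thus choose $t_F^y$, linear in $b^y$ and hence uniformly bounded, that satisfy \eqref{eq:class} and $\sum_{F\ni i}t_F^y=b_i^y$ for $i\notin J$.

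\emph{Step 2: signed lifts.} Let $\kappa$ be a smooth, compactly supported probability density. Let $G_F$ be the distribution under which $A_i=0$ for $i\notin F$ and the variables $\log A_i$, $i\in F$, are independent with density $\kappa$. For each $i\notin J$, choose $F\in\Fcal$ containing $i$, and obtain the signed measure $H_i$ from $G_F$ by replacing its $i$th factor $\kappa$ with $-\kappa'$. The $i$th marginal of $H_i$ is $-\kappa'$, and its projection onto the other coordinates is zero.

For a signed measure $G$ on abundances and $h\in\Mcal$, let $G\circledast h$ be the image of $G\times h$ under $(A,s)\mapsto e^sA$. This operation convolves each marginal with $h$ and multiplies the projection onto $P$ by the mass of $h$. Put $g(s)=\kappa(s/L)/L$, with $L$ chosen below, and define
$$
C^y=\sum_{F\in\Fcal}t_F^y\,G_F\circledast(-g')+\sum_{i\notin J}H_i\circledast(T_i^y*g-b_i^yg).
$$
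Each function after a $\circledast$ has integral zero, so the projection of $C^y$ onto $P$ is zero. Its projection onto $A_J$ is zero by \eqref{eq:class}. For $i\notin J$, its $i$th marginal is
$$
-b_i^y\,\kappa*g'-\kappa'*T_i^y*g+b_i^y\,\kappa'*g=\kappa*g*\nu_i^y .
$$
In the coordinates $(P,S)$, the signed measure $\mu_y\times(\kappa*g)+C^y$ therefore projects onto $\mu_y$. Its $i$th marginal is $\kappa*g*m_i^{y_0}$ for $i\notin J$, and its projection onto $A_J$ is free of $y$.

\emph{Step 3: positivity.} On each zero pattern $F$, the map from $(\log A_i)_{i\in F}$ to $(P,S)$ is a diffeomorphism. Thus $G_F$ and $H_i$ have bounded, compactly supported densities in these coordinates. By Assumption~\ref{as:density}, there is a measure $\gamma$, supported on compact subsets of the faces, such that $\gamma\le\mu_y$ for all $y$ and these densities are bounded with respect to $\gamma\times ds$. Since
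$$
(T_i^y*g-b_i^yg)(s)=\int\{g(s-x)-g(s)\}T_i^y(x)\,dx,
$$
there are constants $C,R$, independent of $y$ and $L$, such that $|C^y|\le\gamma\times r$, where
$$
r(s)=C\int_{s-R}^{s+R}\Big\{|g'(u)|+\int|g(u-x)-g(u)|\,w(x)\,dx\Big\}du .
$$
We have $\|r\|_1\le2CR\|g'\|_1\{1+\int|x|w(x)dx\}=O(1/L)$. Choose $L$ so that $\|r\|_1\le1$, and set
$$
\pi_y=(\mu_y-\|r\|_1\gamma)\times(\kappa*g)+(\gamma\times r+C^y).
$$
Both terms are non-negative. The measure $\pi_y$ differs from the signed measure of Step 2 by $\gamma\times(r-\|r\|_1\,\kappa*g)$, which is free of $y$ and has zero projection onto $P$. Also, $r\in\Mcal$. Hence the $\pi_y$ are lifts satisfying (a).

If $J=\emptyset$, then $U_i\le0$, so $w$ vanishes on $[0,\infty)$ and $r(s)=0$ for large $s$. Thus $A^\ast=e^S$ is uniformly bounded. If $J\ne\emptyset$, then $A^\ast=e^S/P(J)$, and the moment condition gives $w(s)+r(s)=O(e^{-qs})$ as $s\to\infty$. Under the first term of $\pi_y$, $S$ is bounded. The second term is at most $2\gamma\times r$, and $P(J)$ is bounded below on the support of $\gamma$. This proves the last statement. \qed

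\subsection{Proof of Theorem~\ref{thm:counts}}

Let $\Phi(P)$ list the monomials of degrees $1,\ldots,N$ in $P_1,\ldots,P_{d-1}$. The distribution of the counts depends on $\mu_k$ only through $\EE_k\Phi(P)$. Let $\mathcal K$ be the convex set of the vectors $\EE_\mu\Phi(P)$ over all distributions $\mu$ on the simplex. The point $\EE_k\Phi(P)$ is interior to $\mathcal K$. Otherwise, a supporting hyperplane would give a nonzero polynomial that vanishes on the support of $\mu_k$.

Let $\mathcal D$ be the class of distributions on the open simplex that have finite logarithmic moments and dominate a positive multiple of the uniform distribution. Put $\ell(P)=(\log(P_i/P_d))_{i<d}$ and
$$
\mathcal C=\{(\EE_\mu\Phi(P),\EE_\mu\ell(P)):\ \mu\in\mathcal D\}.
$$
The set $\mathcal C$ is convex, and its closure contains $\mathcal K\times\RR^{d-1}$. To see the latter, note that $\mathcal D$ is weakly dense among all distributions on the simplex. Given $\mu\in\mathcal D$ and $v\in\RR^{d-1}$, mix $\mu$ with an atom of weight $\epsilon$ at the point where $\ell=\{v-(1-\epsilon)\EE_\mu\ell\}/\epsilon$. This makes the mean of $\ell$ equal to $v$ and changes the mean of $\Phi$ by $O(\epsilon)$.

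A convex set in Euclidean space contains the interior of its closure. Hence there are $\mu_k'\in\mathcal D$ with the same mean of $\Phi$ as $\mu_k$ and with $\EE_{\mu_k'}\ell=0$. Theorem~\ref{thm:outcome}, with $J=\emptyset$, $\Fcal=\{[d]\}$ and $\theta=0$, gives bounded lifts of $\mu_1',\mu_2'$ with equal marginals. This proves the first statement and the power bound for the pairs it covers. For any other pair, mix each distribution with a vanishing weight of the uniform distribution. The power is continuous in this weight, so the bound passes to the limit. \qed

\subsection{Proof of Theorem~\ref{thm:load}}

Write $\tilde Z_i=(Z_i-p_i)/\sqrt{p_i(1-p_i)}$.

\emph{Part (a).} The argument is a Cauchy--Schwarz bound of the kind used for covariate imbalance by \citet{damour2021}. For $i\in I$, the quantity
$$
\EE_k(Z_i\log A_i)=\EE_k(Z_i\log V_i)+p_i\EE_kS+\Cov_k(S,Z_i)
$$
does not depend on $k$. Hence
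$$
\sqrt{p_i/(1-p_i)}\,(\theta_i-b)=\Cov_1(S,\tilde Z_i)-\Cov_2(S,\tilde Z_i).
$$
For a unit vector $u$, we have $\Cov_k(S,\sum_{i\in I}u_i\tilde Z_i)\le\tau\sqrt\lambda$. Each of the two covariance vectors thus has norm at most $\tau\sqrt\lambda$, which proves \eqref{eq:budget}.

\emph{A reduction for (b) and (c).} Let $Z$ collect the indicators of the components with $\theta_i\ne0$. It suffices to construct two couplings of $Z$ and $S$ with the following properties. The distribution of $S$ is the same in both, with variance at most $\tau^2$ and all moments finite. For each $i$ with $\theta_i\neq0$, the distribution of $S$ given $Z_i=1$ in the first coupling equals that of $S+\theta_i$ given $Z_i=1$ in the second. We then draw $V$ independently of $S$ given $Z$ and set $A=e^SV$. Independence of the components gives \eqref{eq:null} for all $i$, and $A_J$ has the same distribution in both populations.

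\emph{Part (b).} For $\theta_i\ne0$, let $S_i$ be independent and equal to $\theta_i/2$, $0$ and $-\theta_i/2$ with probabilities $p_i$, $1-2p_i$ and $p_i$. Let $S=\sum_iS_i$, so that $\Var(S)=\sum_ip_i\theta_i^2/2\le\tau^2$. Set $Z_i=I(S_i=\theta_i/2)$ in the first coupling and $Z_i=I(S_i=-\theta_i/2)$ in the second. These couplings have the required properties.

\emph{Part (c).} Put $a_i=(\theta_i/2)\sqrt{p_i/(1-p_i)}$ for $\theta_i\neq0$. It suffices to treat subsequences along which $\|a\|_2^2$ converges, and the limit is less than $\tau^2$. Fix $\epsilon\in(0,1)$ such that $v=\lim\|a\|_2^2/(1-\epsilon)^2<\tau^2$. Let $n$ be a centered logistic density with variance at most $\tau^2-v$, and let $g=n*N(0,v)$. Below, $C$ denotes constants that do not vary along the sequence. We have
$$
|n'|+|n''|\le Cn,\qquad |g'|+|g''|\le Cg,\qquad C^{-1}\le g/n\le C .
$$
For each choice of sign, we construct a conditional density $q(x\mid Z)$ of $S$ such that
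\begin{equation}
\label{eq:target}
\EE q(x\mid Z)=g(x),\qquad\EE\{Z_iq(x\mid Z)\}=p_i\,g(x\mp\theta_i/2).
\end{equation}
The upper and lower signs then give the two couplings. In terms of $\tilde Z_i$, the second requirement is
\begin{equation}
\label{eq:target2}
\EE\{\tilde Z_iq(x\mid Z)\}=\sqrt{\frac{p_i}{1-p_i}}\{g(x\mp\theta_i/2)-g(x)\}=\mp a_ig'(x)+O\{a_i^2g(x)\}.
\end{equation}

Let $W=\sum_ia_i\tilde Z_i/(1-\epsilon)$, and start from
$$
q_0(x\mid Z)=\epsilon g(x)+(1-\epsilon)n(x\mp W).
$$
The $\tilde Z_i$ are independent and uniformly bounded, and $\max_i|a_i|\to0$. Thus $W$ is uniformly sub-Gaussian and converges in distribution to $N(0,v)$. For $j=0,1$, the functions $u\mapsto n^{(j)}(x\mp u)/n(x)$ and their derivatives are bounded by $Ce^{C|u|}$, uniformly in $x$. It follows that
$$
\EE n^{(j)}(x\mp W)=g^{(j)}(x)+o\{g(x)\},\qquad j=0,1,
$$
uniformly in $x$. A Taylor expansion in the $i$th summand of $W$ gives, uniformly in $i$ and $x$,
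$$
\EE\{\tilde Z_iq_0(x\mid Z)\}=\mp a_i\EE n'(x\mp W)+O\{a_i^2g(x)\}.
$$
Let $e_0(x)=g(x)-\EE q_0(x\mid Z)$, and let $e_i(x)$ be the target in \eqref{eq:target2} minus $\EE\{\tilde Z_iq_0(x\mid Z)\}$. Since $\|a\|_2$ is bounded and $\sum_ia_i^4\to0$, the vector $e(x)$ of all these errors satisfies $\|e(x)\|_2=o\{g(x)\}$ uniformly in $x$. Each of its coordinates integrates to zero.

It remains to remove the errors exactly. Every variable $X=u_0+\sum_iu_i\tilde Z_i$ satisfies $\EE X^2=\|u\|_2^2$ and $\EE X^4\le C\|u\|_2^4$. H\"older's inequality gives $\|u\|_2\le C\EE|X|$. By the Hahn--Banach theorem in $L^1$, there is therefore a function $\ell_x(Z)$ with
$$
\EE\ell_x(Z)=e_0(x),\qquad\EE\{\tilde Z_i\ell_x(Z)\}=e_i(x),\qquad\|\ell_x\|_\infty\le C\|e(x)\|_2 .
$$
Since $Z$ takes finitely many values, $\ell_x$ can be chosen measurably in $x$. Set
$$
q(x\mid Z)=q_0(x\mid Z)+\ell_x(Z)-g(x)\int\ell_u(Z)\,du .
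$$
This integrates to one in $x$. It satisfies \eqref{eq:target}, because $\int e(u)du=0$. The correction is uniformly $o\{g(x)\}$ and $q_0\ge\epsilon g$, so $q$ is eventually non-negative. \qed

\subsection{Technical Lemmas}

Reducing a system of convolution equations by determinants is a classical device; see \citet{malgrange1956} for the general theory. The next lemma uses it to produce a solution that is a conditional probability density.

Let $(c,U)$ be a random element of $\{-1,0,1\}^n\times\RR^n$ on a probability space $\Omega$, with all moments of $U$ finite. For a bounded random variable $\phi$, define $m(\phi)\in\Mcal^n$ by
$$
m_i(\phi)(B)=\EE\{\phi\,c_iI(U_i\in B)\}.
$$
Call a vector $f=(f_1,\ldots,f_n)$ of continuous functions of at most polynomial growth \emph{invariant} if $s\mapsto\sum_ic_if_i(s+U_i)$ is almost surely constant.

\begin{lemma}
\label{lm:solve}
Let $\nu\in\Mcal^n$ satisfy $\sum_i\int f_i\,d\nu_i=0$ for every invariant $f$, and let $0<\epsilon<1$. Then there are a probability density $g\in\Mcal$ and, on an extension of $\Omega$, a random variable $S$ such that
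$$
\EE\{c_iI(S+U_i\in\cdot)\}=g*\{m_i(1)+\nu_i\},\qquad i=1,\ldots,n .
$$
The conditional density of $S$ given $\omega\in\Omega$ lies between $(1-\epsilon)g$ and $(1+\epsilon)g$.
\end{lemma}

\begin{proof}
If $c=0$ almost surely, then every $f$ is invariant, so $\nu=0$ and there is nothing to prove. Assume otherwise.

\emph{Step 1: choice of a minor.} Let $\mathcal B$ be the set of bounded random variables that vanish outside $\{\|U\|\le R\}$ for some $R$. For $\phi\in\mathcal B$, the entries of $m(\phi)$ have compact support. Regard these vectors as the columns of a matrix over $\Mcal$, and compute minors with convolution as the product. Let $\rho\ge1$ be the largest size of a nonzero minor.

The \emph{order} of a nonzero compactly supported measure is the smallest $j\geq0$ for which its $j$th moment is nonzero. It is finite by the Weierstrass approximation theorem. Among all nonzero $\rho\times\rho$ minors, choose one, $D$, of the smallest order $r$. Let its columns correspond to $\phi_1,\ldots,\phi_\rho$.

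For $v\in\Mcal^n$, let $D_l(v)$ be the determinant obtained from $D$ by replacing column $l$ with the corresponding entries of $v$. Put
$$
\Theta_i(v)=D*v_i-\sum_{l=1}^\rho m_i(\phi_l)*D_l(v).
$$
This is the determinant obtained by bordering the chosen submatrix with column $v$ and row $i$. By the choices of $\rho$ and $r$, for every $\phi\in\mathcal B$,
\begin{equation}
\label{eq:minors}
\Theta_i(m(\phi))=0,\qquad\int x^j\,dD_l(m(\phi))=0\quad(0\le j<r).
\end{equation}

\emph{Step 2: use of the invariants.} Each map $\Lambda$ among the $D_l$ and $\Theta_i$ has the form $\Lambda(v)=\sum_{i'}C_{i'}*v_{i'}$ with compactly supported $C_{i'}$. Let $X$ be the random vector of measures $(c_i\delta_{U_i})_{i\le n}$, so that $\Lambda(m(\phi))=\EE\{\phi\Lambda(X)\}$. For a continuous function $h$ of at most polynomial growth, define $f_i(x)=\int h(x+u)\,C_i(du)$. Then
\begin{equation}
\label{eq:transfer}
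\sum_ic_if_i(s+U_i)=\int h(s+x)\,\Lambda(X)(dx),\qquad\sum_i\int f_i\,d\nu_i=\int h\,d\Lambda(\nu).
\end{equation}

Take $\Lambda=D_l$. Since $\phi\in\mathcal B$ is arbitrary in \eqref{eq:minors}, the moments of $D_l(X)$ of orders less than $r$ vanish almost surely. For $h(x)=x^j$ with $j\le r$, the first expression in \eqref{eq:transfer} is then constant in $s$. Thus $f$ is invariant, and the hypothesis on $\nu$ gives
\begin{equation}
\label{eq:gain}
\int x^j\,dD_l(\nu)=0,\qquad0\le j\le r .
\end{equation}
This is one more vanishing moment than in \eqref{eq:minors}.

Next take $\Lambda=\Theta_i$. For each fixed $t$, the Fourier transform of $\Theta_i(X)$ at $t$ vanishes almost surely by \eqref{eq:minors}. The choices $h(x)=\cos(tx)$ and $h(x)=\sin(tx)$ therefore give invariant vectors $f$. By \eqref{eq:transfer}, the Fourier transform of $\Theta_i(\nu)$ vanishes at every $t$. Hence
\begin{equation}
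\label{eq:cramer}
D*\nu_i=\sum_{l=1}^\rho m_i(\phi_l)*D_l(\nu),\qquad i=1,\ldots,n .
\end{equation}

\emph{Step 3: removal of the vanishing moments.} For $v\in\Mcal$ of mass zero, let $Tv\in\Mcal$ have density $x\mapsto v((x,\infty))$. Fubini's theorem gives, for $v'\in\Mcal$,
$$
T(v*v')=(Tv)*v',\qquad\int x^j\,d(Tv)=\frac1{j+1}\int x^{j+1}\,dv .
$$
We may thus apply $T$ to \eqref{eq:cramer} $r$ times. The measure $T^rD$ has mass $\beta=\int x^r\,dD/r!\ne0$. Put $D^\circ=T^rD/\beta$ and $t_l=T^rD_l(\nu)/\beta$. Then $D^\circ$ has mass one, each $t_l$ has mass zero by \eqref{eq:gain}, and
\begin{equation}
\label{eq:solved}
D^\circ*\nu_i=\sum_{l=1}^\rho m_i(\phi_l)*t_l .
\end{equation}

\emph{Step 4: positivity.} Choose $\eta\in(0,1/2]$ with $2\eta\sum_l\|\phi_l\|_\infty\le\epsilon$. Let $g_0$ be given by Lemma~\ref{lm:kernel} for the measures $D^\circ-\delta_0,t_1,\ldots,t_\rho$. Then $g=D^\circ*g_0$ is a probability density in $\Mcal$, and $g\ge g_0/2$. Define
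$$
q(s\mid\omega)=g(s)+\sum_{l=1}^\rho\phi_l(\omega)\,(t_l*g_0)(s).
$$
The sum is at most $\epsilon g(s)$ in absolute value and integrates to zero. We can therefore draw $S$ from $q(\cdot\mid\omega)$. By \eqref{eq:solved},
$$
\EE\{c_iI(S+U_i\in\cdot)\}=m_i(1)*g+\sum_lm_i(\phi_l)*t_l*g_0=g*\{m_i(1)+\nu_i\},
$$
which proves the lemma.
\end{proof}

The last lemma is a variant of the theorem of \citet{ruzsa1983} that an integrable function with positive integral becomes non-negative after convolution with a suitable density. We give a direct proof.

\begin{lemma}
\label{lm:kernel}
Let $h_1,\ldots,h_N\in\Mcal$ have mass zero, and let $\eta>0$. There is a probability density $g_0\in\Mcal$ with $|h_j*g_0|\le\eta g_0$ for every $j$.
\end{lemma}

\begin{proof}
Let $\psi(s)=e^{-|s|/L}/(2L)$ and $u=\sum_j|h_j*\psi|$. Since $h_j$ has mass zero,
$$
\|h_j*\psi\|_1\le\int\|\psi(\cdot-x)-\psi\|_1\,|h_j|(dx)\le\frac1L\int|x|\,|h_j|(dx).
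$$
Choose $L$ so that $\|u\|_1\le\eta/4$, and put $\zeta=\sum_{l\ge0}(2u/\eta)^{*l}$. The $a$th absolute moment of the $l$th term is $O(l^a2^{-l})$, so $\zeta\in\Mcal$. By construction, $u*\zeta\le(\eta/2)\zeta$. Also, $(\psi*\psi)(s)=(1+|s|/L)\psi(s)/2\ge\psi(s)/2$. Therefore
$$
|h_j*\psi*\psi*\zeta|\le u*\psi*\zeta\le(\eta/2)\,\psi*\zeta\le\eta\,\psi*\psi*\zeta .
$$
Take $g_0$ proportional to $\psi*\psi*\zeta$.
\end{proof}

\end{document}
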